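# A Fourth-Power Law for the Asymptotic Bias of Gradient Detachment in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance-based entropy control detaches the gradients of a few tokens at each step, and the resulting bias has been described as sparse. This paper asks how much of that bias can survive in the limit. We consider exact softmax policy gradient on a table of $N$ logits, where an arbitrary history-dependent rule freezes each logit with probability at most $\rho$ per step. Almost surely, at most $\frac N{64}\bigl(\frac{\rho}{1-\rho}\bigr)^4$ states retain an improving action in the limit. This order is attained. Clip-Cov, switched on when entropy is low and off when it is high, can trap a constant multiple of $\rho^4N$ states and lose almost half of the optimal reward, even though it prevents entropy collapse. The largest detachment rate that guarantees global convergence is therefore $\Theta(N^{-1/4})$. We also identify simple restrictions that make every rate below one safe.

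## I. Introduction

Reinforcement learning (RL) for reasoning models tends to exhaust the entropy of the policy early in training. Cui et al. [1] traced this loss to tokens with high covariance between log-probability and advantage. Their remedy, Clip-Cov, detaches the gradients of a small random subset of those tokens.

Lei and Baehr [2] studied Clip-Cov for tabular softmax policies. In their bias–variance analysis, a selected logit stays fixed while the others take their usual step, so the bias of one update is confined to a few coordinates. They discuss the long-run behavior of a second method, KL-Cov, but not that of detachment.

This leaves a natural question: *if every update has a sparse bias, how sparse is the bias of the limit?* Freezing logits never makes an update decrease the reward, so one might expect no limiting bias at all. We show that there can be one, and we determine its worst-case extent up to an absolute constant. Specifically, this paper:

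1. Proves that every selection rule of rate $\rho$ leaves $O(\rho^4N)$ states trapped, for any constant step size and any initialization.
2. Constructs two-step problems with binary rewards on which an entropy-gated Clip-Cov attains this order.
3. Deduces the critical rate $\Theta(N^{-1/4})$, and gives conditions under which any $\rho<1$ is safe.

### Paper Organization

Sections II and III cover earlier work and notation. Section IV describes the long-run behavior common to all detachment rules. The upper bound is in Section V and the matching construction in Section VI. Section VII compares safe and unsafe rules. Sections VIII and IX discuss the scope of the results and conclude. Proofs are collected in the Appendix.

## II. Related Work

### A. Global Convergence of Softmax Policy Gradient

Agarwal et al. [3, Theorem 5.1] proved global convergence for small step sizes and a full-support initial distribution. Mei et al. [4] obtained an $O(1/t)$ rate. Liu, Li and Wei [5, Theorem 4.4] allowed any sequence of scalar step sizes bounded away from zero. These are the closest positive results. In all of them the sum of the logits at each state is conserved, and detachment destroys this property. Our results determine how much the step sizes of individual coordinates may fluctuate before global convergence fails.

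### B. Coordinate-Wise and Gated Updates

Su et al. [6] allow general coordinate selection, but replace the gradient by its sign and use specially designed step sizes. Mei and Osband [7] analyze a particular gate, built from advantage and surprisal, on the terms of the score-function sum. Neither work covers adaptive freezing of ordinary gradient coordinates.

Reddi et al. [8] showed that step sizes correlated with a fluctuating gradient can mislead Adam. In our example the objective is fixed, gradients are exact, and no step decreases the reward.

### C. Covariance-Based and Adaptive Entropy Control

Clip-Cov is due to [1]. We take the token-wise covariance and the coordinate model of detachment from [2]. Several recent methods adjust their intervention according to the measured entropy [9], [10]. The gate in Section VI is a simple controller of this kind.

### D. Origins of the Techniques

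Classifying actions by their limiting advantage follows [3]. Monotone improvement under sign-preserving updates appears in [6]. Our comparison of the gradient with the parameter vector adapts an idea from the study of homogeneous networks [11], [12]. The lower bound uses the ODE method of stochastic approximation [13] and the classical tendency of relays with hysteresis to oscillate.

## III. Preliminaries and Notation

### A. Reinforcement Learning Formulation

Consider a finite Markov decision process (MDP) with $N$ state–action pairs, also called tokens. Rewards $R(s,a)$ lie in $[0,1]$. The transition kernel $P$ is substochastic, and missing mass ends the episode. Discounting is a special case.

**Assumption III.1 (Regularity).** The expected episode length is bounded over all starting states and stationary policies. The initial distribution $\mu$ has full support.

Write $V^\pi$ and $A^\pi$ for the value and advantage functions, $J(\pi)=\mu\cdot V^\pi$ for the objective, and $J^*$ for its maximum. The expected number $d^\pi(s)$ of visits to $s$ is continuous in $\pi$, bounded, and at least $\mu(s)$. For any function $U$ on states, telescoping gives

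$$
J(\pi)-\mu\cdot U=\sum_{s,a}d^\pi(s)\pi(a|s)\bigl[R(s,a)+PU(s,a)-U(s)\bigr]. \tag{1}
$$

The same identity holds for any other initial distribution.

### B. Softmax Policies and Token-Wise Covariance

At step $t$ the policy is $\pi_t(a|s)=e^{z_t(s,a)}/Z_t(s)$, where $Z_t(s)=\sum_ae^{z_t(s,a)}$. A subscript $t$ denotes evaluation at $\pi_t$. The gradient of $J$ satisfies [3]

$$
g_t(s,a)=d_t(s)\pi_t(a|s)A_t(s,a),\qquad \sum_ag_t(s,a)=0. \tag{2}
$$

We keep the visitation factor $d_t(s)$, which the state-wise formulas of [2] omit. With expectations taken over $\pi_t(\cdot|s)$, the token-wise covariance and its mean are

$$
C_t(s,a)=\eta\bigl(\log\pi_t(a|s)-\mathbb E\log\pi_t\bigr)\bigl(g_t(s,a)-\mathbb Eg_t\bigr),\qquad \bar C_t(s)=\mathbb EC_t(s,\cdot).
$$

Here $\eta>0$ is an arbitrary constant step size. The policy entropy is $\mathcal H(\pi)=-\sum_{s,a}d^\pi(s)\pi(a|s)\log\pi(a|s)$.

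### C. Detachment Rules

**Definition III.1 (Detachment Rule).** A detachment rule is an iteration

$$
z_{t+1}=z_t+\eta M_tg_t, \tag{3}
$$

where $M_t$ is a random diagonal matrix with entries in $[0,1]$. Let $\bar M_t$ be its conditional mean given the past. The rule has *rate at most* $\rho<1$ if $\bar M_t(s,a)\ge1-\rho$ for all $t,s,a$.

A zero entry detaches a token, as in the proof of [2, Theorem VII.1]. Fractional entries describe coordinate-wise step sizes. No independence between entries is required. If $k$ tokens are drawn uniformly from $k'$ eligible ones, the rate at that step is $k/k'$.

In Sections IV and V, the bound on $\bar M_t$ is needed only for all large $t$. Every statement there holds almost surely on that event, and constants in $O(\cdot)$ may depend on the trajectory.

## IV. Foundations of Detached Dynamics

### A. Monotonicity and Speed

**Lemma IV.1 (Convergence of Values).** The values $V_t$ increase to a limit $V_\infty$. Put $A_\infty=\lim A_t$ and $f_t=\mu\cdot(V_\infty-V_t)$. Then

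$$
f_t-f_{t+1}=(1+o(1))\,\eta\,g_t\cdot M_tg_t,\qquad \limsup_{t\to\infty}\eta tf_t\le\frac N{4(1-\rho)}. \tag{4}
$$

Moreover, $g_t=O(1/t)$ and $z_t=O(\log t)$, and $\pi_t(a|s)=O(1/t)$ whenever $A_\infty(s,a)\ne0$.

*Proof.* See Appendix A.

### B. Trapped States

**Definition IV.1 (Trapped State).** A token is *improving*, *tied* or *inferior* according as $A_\infty(s,a)$ is positive, zero or negative. A state is *trapped* if it has an improving token.

By Bellman's optimality equation, $V_\infty$ is optimal exactly when no state is trapped.

**Lemma IV.2 (Logits at a Trapped State).** At a trapped state $s$, all logits are bounded below, and

$$
\max_az_t(s,a)\ge\log t-O(1).
$$

Every inferior token at $s$ satisfies $\sum_t\pi_t(a|s)<\infty$.

*Proof.* See Appendix B.

**Remark IV.1.** A trap requires the sum of the logits to diverge. By (2), only detachment can change that sum.

## V. General Detachment Rules

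### A. Rescaled Variables and Balance Laws

For $t\ge2$, define

$$
G_t=\eta tg_t,\qquad v_t=\frac{z_t}{\log t},\qquad w_t=\frac1{t\log t}.
$$

Both $G_t$ and $v_t$ are bounded. For a bounded sequence $x_t$, let $\mathsf L[x]$ be the limit of $\sum_{t\le T}w_tx_t/\sum_{t\le T}w_t$ along a fixed free ultrafilter. This positive linear functional is applied to each trajectory separately. It vanishes if $x_t\to0$, or if $\sum w_tx_t$ has bounded partial sums. Set

$$
\langle x,y\rangle_s=\mathsf L\Bigl[\sum_ax_t(s,a)y_t(s,a)\Bigr],\qquad \langle x,y\rangle=\sum_s\langle x,y\rangle_s,
$$

and write $\|\cdot\|_s$ and $\|\cdot\|$ for the associated seminorms.

**Lemma V.1 (Balance Laws).** We have

$$
\langle G,\bar MG\rangle=\langle G,v\rangle\le\frac N{4(1-\rho)},\qquad \langle v,\bar MG\rangle_s=\|v\|_s^2\quad\text{for every }s. \tag{5}
$$

At a trapped state, $\|v\|_s\ge1$ and $\langle v,G\rangle_s\le0$.

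*Proof.* See Appendix C.

### B. Sparsity of the Limiting Bias

**Theorem V.1 (Fourth-Power Upper Bound).** Under any detachment rule of rate at most $\rho$, almost surely

$$
\#\{\text{trapped states}\}\le\frac N{64}\Bigl(\frac\rho{1-\rho}\Bigr)^4. \tag{6}
$$

If the right side is less than one, then $J(\pi_t)\to J^*$ and

$$
\limsup_{t\to\infty}t\bigl(J^*-J(\pi_t)\bigr)\le\frac N{4\eta(1-\rho)}.
$$

*Proof.* See Appendix D.

**Remark V.1.** The bound (6) does not involve the horizon, the reward gaps, $\mu$ or $\eta$. Its exponent comes from two squares. The misalignment between the rescaled gradient and the rescaled logits has total squared norm $O(\rho^2N)$, and each trapped state accounts for at least a constant multiple of $\rho^{-2}$.

## VI. Entropy-Gated Clip-Cov

### A. Formulation

Detachment lowers the effective covariance when the selected tokens have above-average covariance [2, Proposition VI.1]. We use this condition, state by state, to decide which tokens may be selected.

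**Definition VI.1 (Entropy-Gated Clip-Cov).** Fix $\rho\in(0,1)$ and thresholds $H_-<H_+$. The gate is initially on. Before each update it is set on if $\mathcal H(\pi_t)\le H_-$, set off if $\mathcal H(\pi_t)\ge H_+$, and otherwise left unchanged. Let $p_t=\rho$ when it is on and $p_t=0$ when it is off.

A token is *eligible* if $C_t(s,a)>\bar C_t(s)$. Each eligible token is detached with conditional probability $p_t$, and no other token is detached.

**Theorem VI.1 (Fourth-Power Lower Bound).** There is an absolute constant $K$ with the following property. Let $\rho\in(0,1)$ and let $q\ge1$ be an integer. There are thresholds $H_\pm$ and an MDP satisfying Assumption III.1, with $N\le Kq\rho^{-4}$, binary rewards, at most three actions per state and at most two steps per episode, for which the following holds.

For every $\eta>0$ and $\delta>0$, there is an initialization from which, with probability at least $1-\delta$, entropy-gated Clip-Cov traps $q$ states and satisfies

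$$
J^*-\lim_tJ(\pi_t)\ge0.49,\qquad \inf_t\mathcal H(\pi_t)\ge\tfrac15.
$$

*Proof.* See Appendix H, which uses the three lemmas below.

### B. The Covariance Ratchet

**Lemma VI.1 (Two-Class Covariance).** Suppose the tokens at a state form two classes. Tokens in class $j$ share a logit $z_j$ and a gradient entry $g_j$, and have total probability $P_j$. With $\Lambda=\eta(z_1-z_2)(g_1-g_2)$,

$$
C(1)-\bar C=P_2(P_2-P_1)\Lambda,\qquad C(2)-\bar C=P_1(P_1-P_2)\Lambda. \tag{7}
$$

If there are just two tokens, with unequal logits and nonzero gradient, then only the token with negative advantage is eligible.

*Proof.* See Appendix E.

If the advantages of two tokens keep exchanging signs, each logit therefore rises at full speed and falls at reduced speed. Both drift upward, and a third token loses probability even if its own advantage is large. The following MDP sustains the required oscillation.

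### C. Construction

Put

$$
\epsilon=\frac\rho{100},\qquad \mu_1=\frac{3-\rho}{14-4\rho},\qquad \mu_2=\frac{4-\rho}{14-4\rho}.
$$

There are $q$ *roots*, each of initial probability $1/(2q)$. For $j=1,2$ there are $n$ *leaves of type $j$*, each of initial probability $\mu_j/n$.

- A root has tokens $1,2,\star$. Token $\star$ pays $1$ and ends the episode. Token $j$ pays $0$. It leads to a uniformly random leaf of type $j$ with probability $\epsilon$, and otherwise ends the episode.
- A leaf of type $j$ has $j$ correct tokens, which pay $1$, and one wrong token, which pays $0$. All of them end the episode.

Thus $N=3q+5n$ and $J^*=1$. Let $b_\ell$ be the probability of the wrong token at leaf $\ell$. For roots $i$ and leaves $\ell$, define

$$
x_i=z(i,1)-z(i,2),\qquad \chi_i=\frac{z(i,1)+z(i,2)}2-z(i,\star)-2\log t,\qquad Y_\ell=\frac n{\eta tb_\ell}.
$$

Call an iterate *regular* if $|x_i+1|\le\frac12$, $\chi_i\ge0$ and $Y_\ell\in[\frac1{10},1]$ for all $i,\ell$, and the two correct logits agree at each leaf of type 2. Regularity implies $\pi_t(\star|i)\le t^{-2}$.

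### D. Dynamics in Logarithmic Time

Let $\sigma_1(x)=1/(1+e^{-x})$ and $\sigma_2=1-\sigma_1$, and let $H_b(x)$ be the entropy of $(\sigma_1,\sigma_2)$. Put

$$
\kappa=\frac{\epsilon n}{2q},\qquad \beta_j(x,p)=\Bigl(\mu_j+\frac\epsilon2\sigma_j(x)\Bigr)\Bigl(1+\frac1j-p\Bigr).
$$

Let $\Xi$ be the average of $1/Y_\ell$ over leaves of type 2 minus its average over leaves of type 1.

**Lemma VI.2 (One-Step Dynamics).** Fix the MDP and $\eta$. At a regular iterate with $t$ sufficiently large, no correct leaf token is eligible. The increments of $x_i,\chi_i,Y_\ell$ are $O(1/t)$, and for $\ell$ of type $j$ their conditional means satisfy

$$
\begin{aligned}
t\,\mathbb E_t\Delta Y_\ell&=\tfrac1q\textstyle\sum_i\beta_j(x_i,p_t)-Y_\ell+O(1/t),\\
t\,\mathbb E_t\Delta x_i&=(2-p_t)\,\kappa\,\sigma_1(x_i)\sigma_2(x_i)\,\Xi+O(1/t),\\
t\,\mathbb E_t\Delta\chi_i&=\tfrac12p_t\,\kappa\,\sigma_1(x_i)\sigma_2(x_i)\,|\Xi|-2+O(1/t).
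\end{aligned}
$$

Also $\mathcal H(\pi_t)=\frac1{2q}\sum_iH_b(x_i)+O(t^{-1}\log t)$. All constants are uniform over regular iterates.

*Proof.* See Appendix F.

When all roots agree and all leaves of each type agree, the corresponding system in the time $\log t$ is

$$
Y_j'=\beta_j(x,p)-Y_j,\qquad x'=(2-p)\kappa\sigma_1\sigma_2\frac{Y_1-Y_2}{Y_1Y_2},\qquad \chi'=\frac{p\,|x'|}{2(2-p)}-2. \tag{8}
$$

Fix $B=800$ and set

$$
\nu=\sqrt{\kappa\rho},\qquad h=\frac{B^{-6}}\nu,\qquad I=[B^{-3},2/B],\qquad y=\frac\kappa\nu\,\frac{Y_1-Y_2}{\sqrt{Y_1Y_2}}.
$$

**Lemma VI.3 (Persistent Oscillation).** Let $\nu\ge B^8$. Start (8) with $p=\rho$ from

$$
x=-1-h,\qquad -y\in I,\qquad (Y_1,Y_2)\in[\tfrac18,\tfrac12]^2.
$$

The solution first reaches $x=-1+h$ within time $B/\nu$. At that moment $y\in\operatorname{int}I$ and $(Y_1,Y_2)\in(\frac18,\frac12)^2$. Up to that moment $|x+1|\le\frac38$, and the total variation of $x$ is at least $B^{-7}$.

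The same holds for $p=0$ with the signs of $x+1$ and $y$ reversed.

*Proof.* See Appendix G.

Each cycle lasts $O(1/\nu)$ and lifts the two competing logits by at least a constant multiple of $\rho$. The trap therefore holds once $\rho\nu$ is large. Since $(\rho\nu)^2=\rho^4n/(200q)$, this matches Theorem V.1.

## VII. Comparative Theoretical Analysis

### A. The Critical Detachment Rate

Let $\rho^*(N)$ be the supremum of the rates at which $J(\pi_t)\to J^*$ almost surely for every rule, step size and initialization, in every MDP with at most $N$ logits that satisfies Assumption III.1.

**Corollary VII.1 (Critical Rate).** We have $\rho^*(N)=\Theta(N^{-1/4})$. For $N\ge K\rho^{-4}$, the largest number of states that a rule of rate at most $\rho$ can trap with positive probability in such an MDP is $\Theta(\rho^4N)$. Both statements also hold for deterministic coordinate-wise step sizes in $[(1-\rho)\eta,\eta]$.

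*Proof.* See Appendix I.

### B. Rules That Are Safe at Every Rate

**Proposition VII.1 (Sufficient Conditions for an Optimal Limit).** Consider a rule of rate at most $\rho<1$. Each of the following implies $J(\pi_t)\to J^*$ almost surely.

1. The detachment probabilities tend to zero, however slowly.
2. Only tokens with $C_t(s,a)\ge\omega_{\rm low}$ are detached, for a fixed $\omega_{\rm low}>0$.
3. Only tokens with nonnegative advantage are detached.
4. At each state, all tied tokens have the same transition law. This holds in every bandit problem.

*Proof.* See Appendix J.

## VIII. Discussion

### A. Scope of the Results

The results concern exact tabular gradients and the coordinate model of [2]. The implementation in [1] removes sampled terms from a loss, which is a different operation and is not covered here.

The lower bound is a worst-case construction. Its thresholds and initial policy are chosen for the purpose, and our value of $K$ is very large. It fixes the exponent but does not predict failure at any particular practical size. We do not know whether the above-average rule can fail when its gate is permanently on.

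### B. Guidelines for Practice

Within this model, the analysis supports three recommendations.

1. **Check the sign of the advantage.** Exempting negative-advantage tokens from detachment removes the limiting bias at every rate below one.
2. **Anneal when thresholds are relative.** A fixed positive threshold eventually stops selecting tokens. A threshold that follows the mean covariance need not.
3. **Do not rely on entropy alone.** In Theorem VI.1 the entropy never collapses, yet the probability of the best root token tends to zero.

## IX. Conclusion

Sparse detachment leaves a sparse limiting bias: the worst-case number of trapped states is of order $\rho^4N$. Those few states can nevertheless carry a constant share of the reward. Global convergence of softmax policy gradient survives all coordinate-wise perturbations up to relative size of order $N^{-1/4}$, and no further. Ungated rules and sampled gradients remain to be studied.

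## Appendix: Proofs

We use two standard martingale facts. Averages of bounded martingale differences tend to zero almost surely. Also, if martingale differences satisfy $|\xi_t|\le b_t$ with $b_t$ predictable, then $\sum\xi_t$ converges almost surely on $\{\sum b_t^2<\infty\}$. The symbol $|\cdot|$ denotes the Euclidean norm, and $c$ denotes a positive constant that may change between occurrences.

### A. Proof of Lemma IV.1

*Monotonicity.* The increment $\Delta_t=\eta M_tg_t$ is bounded, and $\Delta_t(s,a)A_t(s,a)\ge0$. Since $\sum_a\pi_tA_t=0$, at every state

$$
\sum_a\pi_{t+1}A_t=\frac{\sum_a\pi_tA_t(e^{\Delta_t}-1)}{\sum_a\pi_te^{\Delta_t}}\ge0.
$$

Apply (1) with $U=V_t$ from each starting state. This gives $V_{t+1}\ge V_t$, so $V_\infty$ exists. It also gives

$$
f_t-f_{t+1}=\sum_s\frac{d_{t+1}(s)}{d_t(s)}\,\frac{\sum_ag_t(e^{\Delta_t}-1)}{\sum_a\pi_te^{\Delta_t}}.
$$

Here each nonnegative term $g_t\Delta_t$ is multiplied by a factor bounded above and away from zero. Hence $\sum_tg_t\cdot\Delta_t<\infty$. As $|\Delta_t|^2\le\eta g_t\cdot\Delta_t$, we get $\Delta_t\to0$. All the factors then tend to one, which proves the first part of (4).

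*Decay of $f_t$.* Equation (1) with $U=V_\infty$ gives

$$
f_t=-\sum_{s,a}d_t(s)\pi_t(a|s)A_\infty(s,a). \tag{9}
$$

Keep only the inferior tokens. The negative entries of $g_t$ carry half of its $\ell_1$ norm, so

$$
f_t\le(1+o(1))\tfrac12\sqrt N\,|g_t|.
$$

If $f_t$ ever vanishes, it stays zero. Otherwise, for large $t$,

$$
\frac1{f_{t+1}}-\frac1{f_t}\ge\frac{f_t-f_{t+1}}{f_t^2}\ge(1-o(1))\frac{4\eta}N\,\frac{g_t\cdot M_tg_t}{|g_t|^2}.
$$

The last ratio, taken to be $1$ if $g_t=0$, lies in $[0,1]$. Its conditional mean is eventually at least $1-\rho$. Summing and applying the martingale strong law proves the second part of (4).

*Pointwise bounds.* By Cauchy–Schwarz,

$$
\sum_{T\le t<2T}|\Delta_t|=O\bigl(\sqrt{Tf_T}\bigr)=O(1).
$$

Thus $\pi_t(a|s)\ge c\,\pi_T(a|s)$ throughout this block. If $A_\infty(s,a)\ne0$, then for large $T$ the strong law gives

$$
f_T\ge c\sum_{T\le t<2T}M_t(s,a)\pi_t(a|s)^2\ge c\,T\pi_T(a|s)^2.
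$$

Hence $\pi_T(a|s)=O(1/T)$. Full support of $\mu$ gives $A_t-A_\infty=O(f_t)$, so tied tokens have $A_t=O(1/t)$. In both cases $g_t(s,a)=O(1/t)$, and summing gives $z_t=O(\log t)$. ∎

### B. Proof of Lemma IV.2

Suppress $s$, and let $a^+$ be improving. Its logit is eventually nondecreasing and $\pi_t(a^+)=O(1/t)$. Therefore $Z_t\ge ct$, which gives the bound on the largest logit.

For $u_t(a)=e^{-z_t(a)}$, the update reads

$$
u_{t+1}(a)-u_t(a)=-(1+o(1))\,\eta\,d_tA_t(a)\,\frac{M_t(a)}{Z_t}. \tag{10}
$$

Since $u_t(a^+)>0$, we obtain $\sum_tM_t(a^+)/Z_t<\infty$. Since $\sum_tZ_t^{-2}<\infty$, the martingale $\sum_t(M_t-\bar M_t)(a^+)/Z_t$ converges. It follows that $\sum_t1/Z_t<\infty$.

By (10), every $u_t(a)$ is now bounded, so every logit is bounded below. An inferior logit is eventually nonincreasing. Its probability is therefore $O(1/Z_t)$, which is summable. ∎

### C. Proof of Lemma V.1

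Define the bounded sequences

$$
\Phi_t(s)=-\eta t\,d_t(s)\sum_a\pi_t(a|s)A_\infty(s,a).
$$

By (9), their sum over states is $\Phi_t:=\eta tf_t$.

*A scaling identity.* We claim that

$$
\sum_av_t(s,a)G_t(s,a)=\Phi_t(s)+o(1). \tag{11}
$$

By (2), the left side equals $\sum_aG_t\log\pi_t/\log t$. For a tied token, $G_t=O(\pi_t)$. Thus $G_t\log\pi_t$ is bounded, and the token contributes $o(1)$.

For any other token, $t\pi_t$ is bounded and $G_t=O(t\pi_t)$. Thus $G_t\log(t\pi_t)$ is bounded, and the token contributes

$$
-G_t+o(1)=-\eta t\,d_t\pi_tA_\infty+o(1).
$$

This proves (11).

*Two telescoping sums.* Equations (3) and (4) give

$$
\frac{\Phi_{t+1}-\Phi_t}{\log t}=w_t\bigl(\Phi_t-G_t\cdot M_tG_t+o(1)\bigr),\qquad v_{t+1}-v_t=w_t\bigl(M_tG_t-v_t+o(1)\bigr).
$$

The second relation implies, at each state,

$$
|v_{t+1}(s,\cdot)|^2-|v_t(s,\cdot)|^2=2w_t\Bigl(\sum_av_t\,(M_tG_t-v_t)+o(1)\Bigr).
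$$

The left side of this identity has bounded partial sums. So does $(\Phi_{t+1}-\Phi_t)/\log t$, by summation by parts. Replacing $M_t$ by $\bar M_t$ changes either sum by a convergent martingale, because $\sum w_t^2<\infty$ and $G_t,v_t$ are bounded. Hence

$$
\langle G,\bar MG\rangle=\mathsf L[\Phi],\qquad \langle v,\bar MG\rangle_s=\|v\|_s^2.
$$

Together with (4) and (11), this proves (5).

*Trapped states.* Lemma IV.2 gives $\|v\|_s\ge1$. Also, $\Phi_t(s)$ is at most a constant times the sum of $t\pi_t(a|s)$ over inferior tokens. For these tokens $\sum_tw_t\,t\pi_t(a|s)<\infty$. Thus $\langle v,G\rangle_s=\mathsf L[\Phi(s)]\le0$. ∎

### D. Proof of Theorem V.1

Put $m=1-\rho/2$ and write $\bar M_t=m\,\mathrm{Id}+E_t$. The entries of the diagonal matrix $E_t$ are eventually at most $\rho/2$ in absolute value. Let $e=mG-v$, so that $\bar MG-v=e+EG$.

By (5), this last sequence is orthogonal to both $G$ and $v$, and hence to $e$. Also $(1-\rho)\|G\|^2\le\langle G,\bar MG\rangle$. Therefore

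$$
\|e\|\le\frac\rho2\|G\|,\qquad \|G\|^2\le\frac N{4(1-\rho)^2}. \tag{12}
$$

At a trapped state, $\langle v,G\rangle_s\le0$. This has two consequences:

$$
\|v\|_s^2=m\langle v,G\rangle_s+\langle v,EG\rangle_s\le\frac\rho2\|v\|_s\|G\|_s,\qquad \|e\|_s^2\ge m^2\|G\|_s^2.
$$

Thus $1\le\|v\|_s\le\frac\rho{2m}\|e\|_s$. Square, sum over the trapped states, and apply (12):

$$
\#\{\text{trapped states}\}\le\frac{\rho^2}{4m^2}\|e\|^2\le\frac{\rho^4N}{64\,m^2(1-\rho)^2}.
$$

Since $m\ge1-\rho$, this proves (6). If no state is trapped, then $f_t=J^*-J(\pi_t)$, and (4) gives the rate. ∎

### E. Proof of Lemma VI.1

The centered log-probabilities of the two classes are $P_2(z_1-z_2)$ and $-P_1(z_1-z_2)$. The centered gradients have the same form. Hence $C(1)=P_2^2\Lambda$, $C(2)=P_1^2\Lambda$ and $\bar C=P_1P_2\Lambda$, which gives (7).

With two tokens, $(P_2-P_1)(z_1-z_2)<0$ and $g_2=-g_1$. So $C(j)-\bar C$ has the sign of $-g_j$. ∎

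### F. Proof of Lemma VI.2

*Leaves.* At a leaf of type $j$ we have $b=O(1/t)$ and

$$
n\,d=\mu_j+\frac\epsilon{2q}\sum_i\sigma_j(x_i)+O(t^{-2}).
$$

The wrong token has gradient $-db(1-b)$, and each correct token has gradient $db(1-b)/j$. Once $b<1/3$, equation (7) shows that only the wrong token is eligible. Let $M$ be its mask entry. The log-odds $\log((1-b)/b)$ increase by $\eta db(1-b)(1/j+M)$, so

$$
\Delta(1/b)=\eta d\,(1/j+M)+O(1/t).
$$

Since $tY=n/(\eta b)$ and $\mathbb E_tM=1-p_t$, the statements about $Y$ follow.

*Roots.* The action value of token $j$ is $\epsilon(1-\bar b_j)$, where $\bar b_j$ is the average of $b_\ell$ over type $j$. Put $k=\kappa\sigma_1\sigma_2\Xi/t$. Since $\pi(\star)\le t^{-2}$,

$$
\eta\bigl(g(1),g(2),g(\star)\bigr)=(k,-k,0)+O(t^{-2}).
$$

Token $\star$ changes the centered log-probabilities of the other two tokens by $O(t^{-2}\log t)$. It contributes $O(t^{-3}\log t)$ to $\bar C$. Thus (7) holds for tokens 1 and 2 up to $O(t^{-2})$, with $P_j=\sigma_j$ and $\Lambda=2xk$.

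Now $x\in[-\frac32,-\frac12]$. So, unless $k=O(t^{-2})$, exactly the descending one of these two tokens is eligible. In either case their mean logit increments are $|k|$ and $-(1-p_t)|k|$, up to $O(t^{-2})$, with token 1 receiving the former when $k>0$. Taking the difference and the average gives the statements about $x_i$ and $\chi_i$.

*Entropy.* Each root has $d=1/(2q)$ and entropy $H_b(x_i)+O(t^{-2}\log t)$. Each leaf has entropy $O(t^{-1}\log t)$. ∎

### G. Proof of Lemma VI.3

*Coefficients.* For $p\in\{0,\rho\}$, direct substitution gives

$$
\frac17\le\beta_j\le0.46,\qquad \Bigl|\beta_1-\beta_2-\frac{p-\rho/2}{14-4\rho}\Bigr|\le\epsilon.
$$

The first bound shows that $(Y_1,Y_2)\in(\frac18,\frac12)^2$ at all positive times. By the second, $|\beta_1-\beta_2|\in[\rho/40,\rho/16]$, and the difference is positive for $p=\rho$ and negative for $p=0$. Differentiating $y$ gives

$$
x'=\nu\alpha y,\qquad y'=\pm\nu\varphi-\gamma y,
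$$

with the plus sign for $p=\rho$, where

$$
\alpha=\frac{(2-p)\sigma_1\sigma_2}{\sqrt{Y_1Y_2}},\qquad \varphi=\frac{|\beta_1-\beta_2|}{\rho\sqrt{Y_1Y_2}},\qquad \gamma=\frac12\Bigl(\frac{\beta_1}{Y_1}+\frac{\beta_2}{Y_2}\Bigr).
$$

For $|x+1|\le\frac12$, all three lie in $[\frac1{20},20]$. For fixed $p$, the ratio $\varphi/\alpha$ depends only on $x$. The rest of the proof uses only these two properties, so it suffices to treat $p=\rho$.

*The excursion.* Let $y(0)=-y_0$. Follow the solution until $x=-1+h$, $x=-\frac32$ or $|y|=1$. During this time $y'\in[\nu/40,40\nu]$, so it lasts at most $80/\nu$. Also $dx/dy=\theta y$ with $\theta\in[1/B,B]$.

Hence $x$ first falls by an amount between $y_0^2/(2B)$ and $By_0^2/2\le2/B$, and then rises. In particular $|x+1|\le\frac38$. Next,

$$
(y^2/2)'=(\varphi/\alpha)\,x'-\gamma y^2. \tag{13}
$$

The first term on the right is the derivative of an increasing function of $x$, so $y^2\le y_0^2+4Bh<1$. The excursion therefore ends at $x=-1+h$, with $y=y_1\in(0,1)$. The total variation of $x$ is at least $y_0^2/B\ge B^{-7}$.

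*The exit speed.* Integrate (13), using $y$ as the variable in the second term. This gives $(y_1^2-y_0^2)/2=W_+-W_-$, where

$$
\frac{2B^{-7}}\nu\le W_+\le\frac{2B^{-5}}\nu,\qquad \frac{y_0^3+y_1^3}{3B\nu}\le W_-\le\frac{B(y_0^3+y_1^3)}{3\nu}.
$$

Three facts follow.

- If $y_0\ge1/B$, then $W_->W_+$, so $y_1<y_0$.
- If $y_0\le2B^{-3}$, then $y_1>y_0$. Otherwise $W_-\le16B^{-8}/(3\nu)<W_+$, a contradiction.
- In all cases, $|y_1-y_0|^2\le|y_1^2-y_0^2|\le2B/\nu<B^{-6}$.

Together they give $B^{-3}<y_1<2/B$ for every $y_0\in I$. ∎

### H. Proof of Theorem VI.1

*Parameters.* Take $n=q\lceil200B^{18}\rho^{-4}\rceil$. Then $\nu\ge B^9/\rho$, and $N\le Kq\rho^{-4}$ for an absolute constant $K$. Set $H_\pm=\frac12H_b(-1\pm h)$.

The algorithm does not use the iteration number, so we may label the first iterate by a large integer $t_0$. Put $\zeta=t_0^{-1/4}$. Below, constants may depend on the MDP and $\eta$, but not on $t_0$ or $t$. The notation $o(1)$ refers to $t_0\to\infty$.

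Initialize every root with $x_i=-1-h$ and $\chi_i=2$. Give every leaf of type $j$ the value $Y_j$, with equal correct logits. Here $Y_2=\frac14$, and $Y_1\in(\frac18,\frac14)$ is chosen so that $y=-1/B$. Let $T$ be the first time the iterate is not regular.

*Noise.* Let $\psi$ be an antiderivative of $1/(\sigma_1\sigma_2)$. The martingale parts of $x_i$, $\psi(x_i)$, $\chi_i$ and $Y_\ell$, stopped at $T$, have total variance $O(1/t_0)$. By Doob's inequality, with probability $1-O(t_0^{-1/2})$ they all stay within $\zeta$ of zero forever. We work on this event, whose probability exceeds $1-\delta$ for large $t_0$.

*Synchronization.* By Lemma VI.2, the mean increment of $\psi(x_i)$ is $(2-p_t)\kappa\Xi/t+O(t^{-2})$. The leading term is the same at every root. Hence $x_i-x_1=O(\zeta)$ for all $t\le T$.

The difference $D_t$ between the values of $Y$ at two leaves of the same type satisfies

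$$
D_{t+1}=(1-1/t)D_t+S_{t+1}-S_t,\qquad D_{t_0}=S_{t_0}=0,
$$

where $S_t=O(\zeta)$ collects the martingale and remainder terms. Thus $D_{t+1}-S_{t+1}$ is a convex combination of $D_t-S_t$ and $-S_t$. So $D_t=O(\zeta)$ for all $t\le T$.

Choose one leaf of each type, with values $Y_1,Y_2$. Consider any interval of logarithmic length at most one, ending no later than $T$, on which the gate is constant. There, $(x_1,Y_1,Y_2,\chi_i)$ satisfies the integral form of (8) with error $O(\zeta)$, for every $i$. The vector field is Lipschitz near the regular region. By Grönwall's inequality, the iterates stay within $O(\zeta)$ of any solution in that region that starts within $O(\zeta)$ of them.

*The gate.* Before $T$ we have $\mathcal H(\pi_t)=\frac12H_b(x_1)+O(\zeta)$. The derivative $H_b'$ is bounded below by a positive constant on $[-\frac32,-\frac12]$, and $x_1$ moves by $O(1/t)$ per step. So there is a constant $K_1$ such that each switch occurs with $x_1$ within $K_1\zeta$ of the corresponding level $-1\pm h$. Moreover, $x_1$ cannot pass the level awaited by the gate by more than $K_1\zeta$ without causing a switch.

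*Induction over phases.* A phase is a maximal interval on which the gate is constant. Call its start *admissible* if $(Y_1,Y_2)$ and $y$ satisfy the hypotheses of Lemma VI.3 for that setting of the gate, and $x_1$ is within $K_1\zeta$ of the starting level. The first phase has an admissible start.

Compare a phase with admissible start to the solution of (8) that has the same initial $Y_1,Y_2,\chi_i$ and starts exactly at the level. The initial data $(x,Y_1,Y_2)$ allowed in Lemma VI.3 form a compact set, and each solution crosses the opposite level transversally. The exit times and exit points therefore depend continuously on the data. In particular, the open conditions on $y$ and $(Y_1,Y_2)$ at exit hold with a uniform margin.

Consequently, for large $t_0$ and unless $T$ occurs first, the discrete phase ends within $o(1)$ of the continuous exit time and exit point. The next phase then has an admissible start. One choice of $t_0$ serves for all phases, because the conditions at the start of each phase are the same.

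It remains to exclude $T$. Consider an on-phase followed by an off-phase, beginning with $\chi_i\ge2$ for all $i$. By (8) and Lemma VI.3, throughout these two phases and up to time $T$,

$$
\chi_i\ge2-4B/\nu-o(1),\qquad |x_i+1|\le\tfrac38+o(1),\qquad \tfrac18-o(1)\le Y_\ell\le\tfrac12+o(1).
$$

The correct leaf logits remain equal because they are never detached. So $T$ does not occur during these phases. Over the two phases, each $\chi_i$ changes by at least

$$
\frac\rho4B^{-7}-\frac{4B}\nu-o(1)\ge\rho B^{-7}\Bigl(\frac14-\frac4B\Bigr)-o(1)>0.
$$

Thus $\chi_i\ge2$ at the start of the next on-phase. By induction, $T=\infty$.

*The limit.* Since every iterate is regular, $b_\ell\to0$ and $\pi_t(\star|i)\to0$. Hence $V_\infty=1$ at the leaves and $V_\infty=\epsilon$ at the roots. Every root is trapped, because $A_\infty(i,\star)=1-\epsilon$. The reward gap is $(1-\epsilon)/2>0.49$. Finally, $\mathcal H(\pi_t)\ge\frac12H_b(-\frac32)-o(1)>\frac15$ for all $t$. ∎

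### I. Proof of Corollary VII.1

By Theorem V.1, every rate with $\rho/(1-\rho)<(64/N)^{1/4}$ is safe. By Theorem VI.1 with $q=1$, no rate with $(K/N)^{1/4}\le\rho<1$ is safe.

The number of trapped states is at most $16\rho^4N$. This follows from (6) when $\rho\le\frac12$ and is trivial otherwise. For $N\ge K\rho^{-4}$, Theorem VI.1 with $q=\lfloor\rho^4N/K\rfloor$ gives the matching lower bound.

The proof of Theorem VI.1 also applies when $M_t$ is replaced by $\bar M_t$, in which case the martingale terms vanish. This gives the deterministic statement. ∎

### J. Proof of Proposition VII.1

1. The rate is eventually small enough that the right side of (6) is less than one.

2. Lemma IV.1 gives $C_t=O(t^{-1}\log t)$. Eventually no token can be detached, and part 1 applies.

3. By (2), the mean increment of $\sum_az_t(s,a)$ is $-\eta\sum_a(1-\bar M_t)g_t\le0$. Its martingale part converges because $g_t=O(1/t)$. The sum is therefore bounded above. At a trapped state this contradicts Lemma IV.2.

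4. Suppose $s$ is trapped. Tied tokens with the same transition law have the same reward, and hence the same advantage at every step. Their gradient entries therefore share a sign. By (2), the positive part of each is eventually at most the sum of $|g_t(s,a)|$ over inferior tokens. This is summable by Lemma IV.2, so the tied logits are bounded above. Their total probability tends to one by Lemma IV.1, so $Z_t(s)$ is bounded. This contradicts Lemma IV.2. ∎
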